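\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\sct}{\mathrm{sc}}
\newcommand{\wk}{\mathrm{wk}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\ramp}{ramp}
\DeclareMathOperator{\Stop}{stop}
\DeclareMathOperator{\Regret}{Regret}

\title{Minimax Regret in Polynomial Time for Linear MDPs\\ with Exponentially Many Actions}
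\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax regret of episodic linear Markov decision processes (MDPs) is $\widetilde\Theta(d\sqrt{H^3K})$ for large $K$, where $d$ is the feature dimension, $H$ the horizon and $K$ the number of episodes. The instances behind the lower bound have exponentially many actions, yet the algorithms known to match it enumerate the actions. When the action set is accessible only through a linear maximization oracle, the best rate stated so far is $\tO(d^{3/2}H^2\sqrt K)$. We close this gap for every sequence of initial states fixed in advance. Our algorithm, Relay-PHE, uses polynomially many oracle calls and arithmetic operations and has expected regret $\tO(d\sqrt{H^3K}+\mathrm{poly}(d,H))$. It builds on the multi-sampled perturbed-history exploration that Hsu, Wang, Pajic and Xu analyzed for cooperative agents. We arrange simulated agents in a one-way relay, so that the perturbation of one level dominates, in convex order, the estimation error of the next. The variance of the perturbation then needs only a constant inflation.
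\end{abstract}

\section{Introduction}

Linear MDPs \cite{jin20} are the basic model of reinforcement learning (RL) with function approximation. Their regret bounds depend on neither the number of states nor the number of actions. This matters when an action is a matching, a route, a continuous control, or the joint action of a team. Such action sets cannot be listed, although a linear function can often be maximized over them quickly.

Algorithms based on upper confidence bounds (UCB) attain regret $\tO(d\sqrt{H^3K})$ plus a term polynomial in $d$ and $H$ \cite{he23,agarwal23,zhao26}. This matches a lower bound proved on a hypercube of actions \cite{zhou21,hu22}. At every state, however, these algorithms maximize a linear function plus an elliptical norm. That problem is NP-hard in general \cite{dani08}. With oracle access to a convex body, even its diameter cannot be approximated in polynomial time within a factor $o(\sqrt{d/\log d})$ \cite{brieden01}. The stated running times of these algorithms are accordingly proportional to the number of actions.

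Randomized exploration avoids the elliptical norm. In perturbed-history exploration (PHE) with multi-sampling \cite{kveton19,ishfaq21}, the $Q$ function is a maximum of $N$ perturbed linear fits, so a greedy action costs $N$ linear maximizations. In their study of cooperative agents, Hsu et al.\ \cite{hsu24} showed by an $\varepsilon$-covering argument that $N=\tO(d)$ samples make this maximum optimistic at all state-action pairs at once. The price is paid twice. Adaptively collected data force a perturbation scale of $\sqrt d$ standard deviations, and a Gaussian vector exceeds its scale by a further $\sqrt d$ in its own direction. The rates stated in \cite{ishfaq21,ishfaq24a,hsu24} are therefore of order $d^{3/2}$. We ask whether the minimax rate can be attained in polynomial time with only a linear maximization oracle, a question those works do not address.

\textbf{Our contributions} are the following.
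\begin{itemize}
\item We propose Relay-PHE, in which one learner simulates $O(\log K)$ agents arranged in levels. Each level takes its regression estimate from the level below and its perturbation covariance from its own scout. The action set is accessed only through the oracle.
\item We prove that its expected regret is $\tO(d\sqrt{H^3K}+\mathrm{poly}(d,H))$ for any action set and any fixed sequence of initial states. To our knowledge, this is the first oracle-efficient algorithm for linear MDPs with a minimax optimal leading term, even for a single initial state. That term improves on the best stated oracle-efficient bound by $\sqrt{dH}$ (Table~\ref{tab}).
\item We give an analysis in which the value functions of the levels need not be optimistic. The maximum of $N$ samples plays two parts. Its uniform lower bound, as in \cite{hsu24}, absorbs all errors of constant elliptical norm. The remaining error has norm of order $\sqrt d$, and one of the samples dominates it in convex order.
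\end{itemize}

\begin{table}[t]
\centering
\caption{Leading regret terms for episodic linear MDPs, up to logarithms. Earlier rates are quoted as stated in the literature. ``Oracle-efficient'' means that a polynomial-time implementation with a linear maximization oracle is known.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Algorithm & Regret & Oracle-efficient & Initial states\\
\midrule
LSVI-UCB \cite{jin20} & $d^{3/2}H^2\sqrt K$ & no & adaptive\\
LSVI-UCB++ \cite{he23}, VA-LSVI-UCB++ \cite{zhao26} & $dH^{3/2}\sqrt K$ & no & adaptive\\
LSVI-PHE \cite{ishfaq21}, LMC-LSVI \cite{ishfaq24a} & $d^{3/2}H^2\sqrt K$ & yes & adaptive\\
CoopTS with one agent \cite{hsu24} & $d^{3/2}H^2\sqrt K$ & yes & adaptive\\
\textbf{Relay-PHE (this paper)} & $dH^{3/2}\sqrt K$ & yes & oblivious\\
\midrule
Lower bound \cite{zhou21,hu22} & $dH^{3/2}\sqrt K$ & -- & single\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}

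An episodic MDP has a state space $\mathcal S$, an action set $\mathcal A$, a horizon $H$, transition kernels $\PP_h$ and deterministic rewards $r_h\in[0,1]$. Both $\mathcal S$ and $\mathcal A$ may be infinite. We write $z=(s,a)$. For a bounded function $f$ on $\mathcal S$, $\PP_hf(z)$ and $\VV_hf(z)$ are the mean and variance of $f(s')$ for $s'\sim\PP_h(\cdot|z)$. The optimal value function is $V_h^*$, and $\|x\|_\Lambda^2=x^\top\Lambda x$. We make the usual measurability assumptions.

\begin{definition}[Linear MDP \cite{jin20}]\label{def:lin}
There is a known map $\phi:\mathcal S\times\mathcal A\to\RR^d$ with $\|\phi\|\le1$ such that $r_h=\ip{\phi}{\theta_h}$ and $\PP_hf=\ip{\phi}{w_h[f]}$ for every bounded measurable $f$. The vectors $\theta_h$ and $w_h[f]$ are unknown, with $\|\theta_h\|\le\sqrt d$ and $\|w_h[f]\|\le\sqrt d\|f\|_\infty$.
\end{definition}

\begin{definition}[Linear maximization oracle]
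Given $s\in\mathcal S$ and $w\in\RR^d$, the oracle returns an action in $\argmax_a\ip{\phi(s,a)}{w}$ together with its feature vector.
\end{definition}

The learner plays a known number $K\ge2$ of episodes. The initial states $s_1^1,\dots,s_1^K$ are \emph{oblivious}: they are arbitrary and unknown, but fixed before play starts. By conditioning, this includes independent draws from any distribution. We bound the expectation of
\[
\Regret(K)=\sum_{k=1}^K\Big(V_1^*(s_1^k)-\sum_{h=1}^Hr_h(s_h^k,a_h^k)\Big).
\]

\section{Algorithm Design}

We first describe how the agents share data, and then the randomized planning step that they all use.

\subsection{Relay Framework}

\paragraph{Agents and datasets.}
Let $J=\lceil\log_2K\rceil$. There is one \emph{surveyor}, and each level $j\in[J]$ has one \emph{scout} and one \emph{worker}. In each episode one agent is activated independently at random. The surveyor has probability $p_0$, and each agent of level $j$ has probability
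\[
p_j=(1-p_0)\,2^{j-1}/(2^{J+1}-2).
\]
For each step $h$, a dataset holds weighted transitions $(z_i,r_i,s_i',\omega_i)$ with $0<\omega_i\le1$. We write $\phi_i=\phi(z_i)$. The surveyor keeps its ordinary data in $\cD^\sv$ and its \emph{probes} in $\cD^\pr$. The scout and worker of level $j$ keep $\cD_j^\sct$ and $\cD_j^\wk$, and $\cD_0^\wk=\emptyset$. The probes enter every regression, so we define
\[
\Lambda_h(\cD)=\lambda I+\sum_{i\in\cD_h^\pr\cup\cD_h}\omega_i\phi_i\phi_i^\top .
\]
We abbreviate $\Lambda_h^\pr=\Lambda_h(\emptyset)$, $\Lambda_h^\sv=\Lambda_h(\cD^\sv)$, $\Lambda_{j,h}^\sct=\Lambda_h(\cD_j^\sct)$ and $\Lambda_{j,h}^\wk=\Lambda_h(\cD_j^\wk)$. Let $\ramp(u)=\min\{1,\max\{0,2u-1\}\}$. The parameters are set in \eqref{eq:par} below.

\begin{algorithm}[ht]
\caption{Relay-PHE}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start with empty datasets and stopping probabilities $q_h\equiv1$.
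\FOR{episode $k=1,\dots,K$}
\FOR{each $h$ such that $k=1$ or $\det\Lambda_h^\pr$ has more than doubled since the last refresh of step $h$}
\STATE Refresh: $g_h^\pr\leftarrow\textsc{Perturb}(\Lambda_h^\pr)$ and $q_h(\cdot)\leftarrow\min\{q_h(\cdot),\ramp(\max_ag_h^\pr(\cdot,a)/\tau)\}$.
\ENDFOR
\STATE Compute the variance estimates $\widehat v^\sv$ and $\widehat v$ by \eqref{eq:vhat}. Draw the active agent.
\IF{it is the surveyor}
\STATE $g_h\leftarrow\textsc{Perturb}(\Lambda_h^\sv)$ for all $h$; $\ \pi\leftarrow\textsc{Plan}(\cD^\sv,3\sqrt L\,g,R)$; $\ \omega\leftarrow1/\widehat v^\sv$.
\ELSE
\STATE With $j$ its level, $g_h\leftarrow\textsc{Perturb}(\Lambda_{j,h}^\sct)$ for all $h$; $\ \pi\leftarrow\textsc{Plan}(\cD_{j-1}^\wk,\beta g,0)$; $\ \omega\leftarrow1/\widehat v$.
\ENDIF
\FOR{step $h=1,\dots,H$}
\STATE With probability $q_h(s_h)$, \emph{stop}. On stopping, the surveyor plays $\argmax_ag_h^\pr(s_h,a)$ and stores that transition in $\cD_h^\pr$ with weight $\tau^2$. All other actions of a stopped episode are arbitrary and are not stored.
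\STATE Otherwise play $a_h=\pi_h(s_h)$ and store the transition in the active agent's dataset with weight $\omega_h(s_h,a_h)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm interpretation.}
We call a state $s$, and every pair $(s,a)$, \emph{known} at step $h$ if $q_h(s)<1$. On known pairs, the probes determine every Bellman backup that we use to accuracy $1/\mathrm{poly}(d,H)$. The surveyor plans as if stopping paid a large prize $R$, which forces it to find every unknown state that a good policy is likely to reach. It explores wastefully, but it is seldom active.

The levels play almost all episodes. The scout and the worker of a level follow the same rule, but their data are used differently. The scout's features shape the perturbation of its own level. The worker's transitions are read only by the next level. Hence the noise in a worker's data never affects the policies that this worker plays.

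\subsection{Randomized Exploration Strategy}

\paragraph{Multi-sampled perturbation.}
$\textsc{Perturb}(\Lambda)$ draws independent $\zeta^1,\dots,\zeta^N\sim\mathcal N(0,I)$, sets $\xi^n=\Lambda^{-1/2}\zeta^n$, and returns the function
\[
g(z)=\max_{n\in[N]}|\ip{\phi(z)}{\xi^n}|.
\]
Each $\xi^n$ has the law of the change in a ridge estimate when Gaussian noise is added to its targets and regularizer \cite{ishfaq21,hsu24}. In our levels, the history that is perturbed differs from the history that is fitted.

\paragraph{Planning.}
Algorithm~\ref{alg:plan} is least-squares value iteration with stopping, where $\clip$ denotes projection onto $[-2R,2R]$. Its $Q_h$ is a maximum of at most $2N$ linear functions, so $\pi_h(s)$ costs at most $2N$ oracle calls.

\begin{algorithm}[ht]
\caption{$\textsc{Plan}(\cD,b,x)$ with data $\cD$, perturbation $b$ and prize $x$}\label{alg:plan}
\begin{algorithmic}[1]
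\STATE $V_{H+1}\leftarrow0$.
\FOR{step $h=H,\dots,1$}
\STATE $\widehat w_h\leftarrow\Lambda_h(\cD)^{-1}\sum_{i\in\cD_h^\pr\cup\cD_h}\omega_i\phi_i\,(r_i+V_{h+1}(s_i'))$.
\STATE $Q_h\leftarrow\ip{\phi}{\widehat w_h}+b_h$ and $\pi_h(\cdot)\leftarrow\argmax_aQ_h(\cdot,a)$.
\STATE $V_h(\cdot)\leftarrow q_h(\cdot)(H-h+1+x)+(1-q_h(\cdot))\clip(\max_aQ_h(\cdot,a))$.
\ENDFOR
\STATE Output $\pi$ and $V$.
\end{algorithmic}
\end{algorithm}

\paragraph{Regression weights.}
Let $\widehat V$ and $\widehat W$ be the value functions of $\textsc{Plan}(\emptyset,0,0)$ and $\textsc{Plan}(\emptyset,0,R)$. With $\widehat\PP_hf=\ip{\phi}{(\Lambda_h^\pr)^{-1}\sum_{i\in\cD_h^\pr}\omega_i\phi_if(s_i')}$, set
\begin{equation}\label{eq:vhat}
\widehat v_h^\sv=1+\big[\widehat\PP_h\widehat W_{h+1}^2\big]_+,\qquad
\widehat v_h=1+\Big[\widehat\PP_h\widehat V_{h+1}^2-(\widehat\PP_h\widehat V_{h+1})^2+\tfrac{H^2}{R^2}\widehat\PP_h\widehat W_{h+1}^2\Big]_+ .
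\end{equation}
These functions use no data other than the probes.

\section{Theoretical Analysis}

Let $\iota=\log(2dHK)$ and let $C$ be a sufficiently large absolute constant. We set
\begin{equation}\label{eq:par}
N=\lceil Cd\iota\rceil,\quad L=C^2d^3\iota^3,\quad R=H^2L,\quad p_0=\frac HR,\quad \tau=\frac1{CR\sqrt L},\quad \lambda=\frac1{25dR^4},\quad \beta=156.
\end{equation}

\begin{theorem}[Regret bound]\label{thm}
For every linear MDP and every oblivious sequence of initial states, Algorithm~\ref{alg:main} with the parameters \eqref{eq:par} satisfies
\[
\EE[\Regret(K)]=O\Big(\sqrt{d(d+\iota)\,\iota\,H^3K}+d^{23}H^{11}\iota^{23}\Big).
\]
\end{theorem}

\begin{remark}[Optimality]
For $d$ and $H$ above absolute constants and $K\ge\mathrm{poly}(d,H)$, every algorithm has expected regret $\Omega(d\sqrt{H^3K})$ on some linear MDP \cite{zhou21}, \cite[Appendix~E]{hu22}. Those instances have one initial state and features affine in an action from a hypercube, so their oracle just takes signs. Theorem~\ref{thm} is therefore optimal up to logarithms once $K\ge\mathrm{poly}(d,H)$, even among computationally unbounded algorithms.
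\end{remark}

\begin{remark}[Scope]
The theorem bounds the expected regret and does not cover initial states chosen in response to the history. Its additive term is far larger than the $d^5H^4$ achieved with enumeration \cite{zhao26}, and earlier oracle-efficient bounds are better for small $K$. We have not optimized this term. That it is polynomial is essential, because $e^{O(d)}$ oracle calls already approximate an elliptical norm within a constant factor.
\end{remark}

Next we bound the computational cost. We count real arithmetic operations and Gaussian draws at unit cost.

\begin{lemma}[Computational complexity]\label{lem:cost}
Algorithm~\ref{alg:main} makes $\tO(d^2HK^2)$ oracle calls and $\mathrm{poly}(d,H,K)$ further operations.
\end{lemma}

\begin{remark}[Joint actions]
Suppose that $m$ cooperating players have $A$ actions each, and $\phi(s,a)=\sum_{\{u,v\}}\phi_{uv}(s,a_u,a_v)$, where the sum runs over the edges of a tree on the players. Dynamic programming implements the oracle in time $O(mA^2d)$. The minimax rate is then attained in time polynomial in $m$, although there are $A^m$ joint actions. The same holds for matchings, paths in acyclic graphs and polytopes when the features are affine in the action.
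\end{remark}

\section{Conclusion}

With oblivious initial states and polynomially many episodes, restricting the learner to a linear maximization oracle does not change the minimax regret of linear MDPs, up to logarithms. A maximum of $\tO(d)$ Gaussian perturbations at constant scale is enough, provided that the fitted data come from an agent whose policies ignore them. Adaptive initial states and a small additive term remain open.

\begin{thebibliography}{99}\small
\bibitem{abbasi11} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{agarwal23} A. Agarwal, Y. Jin, T. Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
\bibitem{auer02} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
\bibitem{azar17} M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
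\bibitem{brafman02} R. Brafman, M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
\bibitem{brieden01} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.
\bibitem{cassel24} A. Cassel, A. Rosenberg. Warm-up free policy optimization: Improved regret in linear Markov decision processes. NeurIPS, 2024.
\bibitem{dani08} V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
\bibitem{gopalan} A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
\bibitem{hamidi20} N. Hamidi, M. Bayati. On frequentist regret of linear Thompson sampling. Preprint, 2020.
\bibitem{he23} J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
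\bibitem{hsu24} H.-L. Hsu, W. Wang, M. Pajic, P. Xu. Randomized exploration in cooperative multi-agent reinforcement learning. NeurIPS, 2024. arXiv:2404.10728.
\bibitem{hu22} P. Hu, Y. Chen, L. Huang. Nearly minimax optimal reinforcement learning with linear function approximation. ICML, 2022. arXiv:2206.11489.
\bibitem{ishfaq21} H. Ishfaq et al. Randomized exploration in reinforcement learning with general value function approximation. ICML, 2021.
\bibitem{ishfaq24a} H. Ishfaq et al. Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. ICLR, 2024.
\bibitem{ishfaq24b} H. Ishfaq et al. More efficient randomized exploration for reinforcement learning via approximate sampling. RLC, 2024.
\bibitem{jin20} C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
\bibitem{kveton19} B. Kveton, C. Szepesv\'ari, M. Ghavamzadeh, C. Boutilier. Perturbed-history exploration in stochastic linear bandits. UAI, 2019.
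\bibitem{ledoux91} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{osband16} I. Osband, B. Van Roy, Z. Wen. Generalization and exploration via randomized value functions. ICML, 2016.
\bibitem{sherman24} U. Sherman, A. Cohen, T. Koren, Y. Mansour. Rate-optimal policy optimization for linear Markov decision processes. ICML, 2024.
\bibitem{wagenmaker21} A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.
\bibitem{zanette20} A. Zanette, D. Brandfonbrener, E. Brunskill, M. Pirotta, A. Lazaric. Frequentist regret bounds for randomized least-squares value iteration. AISTATS, 2020.
\bibitem{zhao26} Q. Zhao, Q. Di, J. He, H. Zhao, K. Ji, Q. Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.
\bibitem{zhou21} D. Zhou, Q. Gu, C. Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.
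\bibitem{zhu22} Y. Zhu, D. Foster, J. Langford, P. Mineiro. Contextual bandits with large action spaces: Made practical. ICML, 2022.
\end{thebibliography}

\appendix

\section{Related Work}

\paragraph{Randomized exploration.}
Randomized value functions go back to \cite{osband16} and were analyzed in linear MDPs by \cite{zanette20,ishfaq21,ishfaq24a}. Feel-good posterior sampling gives regret linear in $d$ \cite{ishfaq24b}, but needs samples from a distribution that is not log-concave in general. Linear Thompson sampling without inflation can have linear regret \cite{hamidi20}, so the inflation cannot simply be dropped from these methods.

Lemma~\ref{lem:multi} is the covering argument of Hsu et al.\ \cite{hsu24} at unit scale, and our agents are modeled on their parallel agents. We do not use their bound $(3B/\varepsilon)^d$ on the covering number of maxima of $N$ linear functions. Covering the $N$ vectors separately gives the exponent $Nd$, and that is what we pay.

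\paragraph{Large action sets.}
Dani et al.\ \cite{dani08} obtained oracle efficiency in linear bandits at the cost of a factor $\sqrt d$, and Zhu et al.\ \cite{zhu22} used spanners in contextual bandits. Gopalan \cite{gopalan} recently gave randomized algorithms with the minimax rate for linear bandits, using one oracle call per round. This is the closest result to ours, and it has no unknown transitions. Bounding estimation errors by Gaussian widths appears in experimental design for bandits \cite{wagenmaker21}. Separating data into levels to restore independence is due to Auer \cite{auer02}.

\paragraph{Minimax rates and known states.}
We take variance weighting, and the splitting of a value function into a reference and a small remainder, from \cite{azar17,zhou21,hu22,he23,agarwal23}. Rewarding visits to unknown states is the R-max principle \cite{brafman02}. Truncations at uncertain features in linear MDPs appear in \cite{zanette20,sherman24,cassel24}, and determinant doubling in \cite{abbasi11}. The symmetrization in Lemma~\ref{lem:dom} is classical \cite{ledoux91}.

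\section{Analysis of the Computational Complexity}

Let $\gamma=d\log(1+K/\lambda)$. An episode adds at most one term of trace at most $1$ to any matrix $\Lambda_h(\cD)$. Hence
\begin{equation}\label{eq:det}
\log\det\Lambda_h(\cD)-\log\det(\lambda I)\le\gamma .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
By \eqref{eq:det}, each step is refreshed at most $M=\lceil2\gamma\rceil+1$ times. One evaluation of $q_h$, $\pi_h$ and $V_h$ at a state therefore takes at most $2N(M+1)=\tO(d^2)$ oracle calls. An episode calls \textsc{Plan} three times and evaluates these functions at $O(HK)$ stored or visited states. Everything else is linear algebra in dimension $d$. A Cholesky factor can replace $\Lambda^{-1/2}$ without changing the law of $\xi^n$.
\end{proof}

\section{Proof of the Regret Bound}\label{app:main}

\subsection{Supporting Lemmas}

For the analysis, we let the surveyor and every level draw their perturbations and plan in every episode, \emph{before} the active agent is drawn. This does not change the law of the trajectories. A superscript $k$ refers to this moment of episode $k$ and is omitted when clear. The surveyor's policy is $\pi_0^k$. Level $j$ has policy $\pi_j^k$ and perturbation $g_j^k$. Put
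\[
G=\sqrt{C(d+\iota)},\qquad \delta=\lambda/(CdHK)^5,\qquad n_0=16HG^2\gamma/\tau^4 .
\]
The logarithm of every parameter is $O(\iota+\log C)$ in absolute value. The numerical inequalities below follow for large $C$ from this, \eqref{eq:par}, $\sqrt L\ge C$ and $G^2\le2L/C$.

\begin{definition}[Stopped MDP]
In the stopped MDP of episode $k$ with prize $x$, the process at $(h,s)$ stops with probability $q_h^k(s)$ and pays $H-h+1+x$. Otherwise it moves as in the true MDP. Let $V_h^{\pi,x}$ be the value of a policy $\pi$. Let $\bar V_h^k$ and $W_h^k$ be the optimal values for $x=0$ and $x=R$. Values with index $1$ and no argument are evaluated at $s_1^k$.

Starting from $s_1^k$, let $\Stop(\pi)$ be the probability of stopping. For $f=(f_h)_{h\le H}$, define
\[
\pi[f]=\EE^\pi\sum_{h=1}^H\one\{\text{no stop at steps }1,\dots,h\}f_h(z_h),\qquad
\Delta(\pi)=\bar V_1-V_1^{\pi,0},\qquad
\Phi(f)=\sup_\pi\{\pi[f]-\Delta(\pi)\}.
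\]
Finally, let $\rho_k=W_1^k-\pi_0^k[r]$ and
\[
v_h^\sv=1+\PP_hW_{h+1}^2,\qquad v_h=1+\VV_h\bar V_{h+1}+\tfrac{H^2}{R^2}\PP_hW_{h+1}^2 .
\]
\end{definition}

Only known pairs contribute to $\pi[f]$. The functional $\Phi$ is monotone and convex with $\Phi(0)=0$. In particular $\Phi(f)\ge0$ for $f\ge0$, and $\Phi(f/2)\le\Phi(f)/2$.

\begin{lemma}[Stopped values]\label{lem:stop}
\emph{(a)} $\bar V^k$ and $W^k$ are nonincreasing in $k$, with $V_h^*\le\bar V_h\le H-h+1$ and $\bar V_h\le W_h\le R+H-h+1$.

\emph{(b)} $\bar V_h-V_h^*\le(H/R)W_h$.

\emph{(c)} For every $\pi$, $\ V_1^*-\pi[r]\le2\Delta(\pi)+p_0\rho_k$ and $\pi[v]\le4H^2(1+p_0\rho_k)$.
\end{lemma}

\begin{lemma}[Uniform multi-sampling]\label{lem:multi}
With probability at least $1-\delta$, the output of $\textsc{Perturb}(\Lambda)$ satisfies $\|\phi(z)\|_{\Lambda^{-1}}\le g(z)\le G\|\phi(z)\|_{\Lambda^{-1}}$ for all $z$, and $\|\zeta^n\|\le G$ for all $n$.
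\end{lemma}

For a list $U$ of $2N$ vectors, put $m_U(s)=\max_{w\in U}\max_a\ip{\phi(s,a)}{w}$. Let $\mathcal V$ consist of the functions
\[
qc+(1-q)\clip(m_{U_0}),\qquad q=\min_{l\in[M]}\ramp(m_{U_l}/\tau),
\]
where $c\in[0,2R]$ and all vectors have norm at most $6KR/\lambda$. Let $\mathcal F=\{V,\,V^2,\,V-V':V,V'\in\mathcal V\}$. For a dataset $\cD_h$, define
\[
\nu(\cD_h,f)=\sum_{i\in\cD_h}\omega_i\phi_i\big(f(s_i')-\PP_hf(z_i)\big).
\]

\begin{lemma}[Uniform concentration]\label{lem:conc}
With probability at least $1-\delta$, the following holds for every dataset $\cD_h$ of the algorithm at every episode, every $f\in\mathcal F$ and every $\Lambda\succeq\lambda I+\sum_{i\in\cD_h}\omega_i\phi_i\phi_i^\top$:
\[
\|\nu(\cD_h,f)\|_{\Lambda^{-1}}\le\sqrt{L\max_i\omega_i\VV_hf(z_i)}+L\|f\|_\infty\max_i\omega_i\|\phi_i\|_{\Lambda^{-1}}+1 .
\]
\end{lemma}

\begin{lemma}[Scouts and workers]\label{lem:sw}
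Fix $j,h,k$. The probability that all refreshes up to episode $k$ satisfy Lemma~\ref{lem:multi} while $\Lambda_{j,h}^{\sct}\preceq2\Lambda_{j,h}^{\wk}$ fails in episode $k$ is at most $\delta$.
\end{lemma}

\begin{definition}[Good events]
Let $\cE_k$ be the event that, in all episodes up to the planning stage of episode $k$, every perturbation satisfies Lemma~\ref{lem:multi}, the bound of Lemma~\ref{lem:conc} holds, and $\Lambda_{j,h}^\sct\preceq2\Lambda_{j,h}^\wk$ for all $j,h$. We write $\EE_k[X]=\EE[\one_{\cE_k}X]$.
\end{definition}

These events decrease in $k$, and $\cE_k$ is determined before the agent of episode $k$ is drawn. A union bound gives $\Pr(\cE_k^c)\le((2J+2)HK+1)\delta\le3HK^2\delta$.

\begin{lemma}[Probes and weights]\label{lem:probe}
At most $n_0$ probes are made in episodes $k$ for which $\cE_k$ holds. On $\cE_k$, every known pair satisfies $\|\phi\|_{(\Lambda_h^\pr)^{-1}}\le\tau$, and the ratios $\widehat v_h^\sv/v_h^\sv$ and $\widehat v_h/v_h$ at that pair lie in $[1/3,3]$.
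\end{lemma}

\begin{lemma}[Potential]\label{lem:pot}
Consider the surveyor or a scout. Let $p$, $\pi^k$ and $\Lambda^k$ be its activation probability, policy and matrices. Let $u=v^\sv$ for the surveyor and $u=v$ for a scout. Then
\[
p\sum_k\EE_k\,\pi^k\big[\|\phi\|_{(\Lambda^k)^{-1}}\big]\le\Big(6H\gamma\,p\sum_k\EE_k\,\pi^k[u^k]\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}[Surveyor]\label{lem:sv}
$\ \mathcal R_0:=p_0\sum_k\EE_k[\rho_k]\le45G\sqrt{\gamma H^3K}+23Rn_0$.
\end{lemma}

For level $j$, let $\mathrm{err}_{j,h}=\ip{\phi}{\widehat w_h}-r_h-\PP_hV_{h+1}$, where $\widehat w_h$ and $V_{h+1}$ come from its call to \textsc{Plan}. For $j\ge0$, let
\[
e_{j,h}=(\Lambda_{j,h}^\wk)^{-1}\nu(\cD_{j,h}^\wk,\bar V_{h+1}).
\]

\begin{lemma}[Error bound]\label{lem:err}
On $\cE_k$, every stored worker transition of step $h$ has $\omega_i\VV_h\bar V_{h+1}^k(z_i)\le6$. Moreover, for all $j\in[J]$,
\begin{gather}
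|\mathrm{err}_{j,h}|\le|\ip{\phi}{e_{j-1,h}}|+6\|\phi\|_{(\Lambda_{j-1,h}^\wk)^{-1}},\label{eq:err}\\
\tfrac12\Delta(\pi_j)+3\Phi(52g_j)\le\beta\,\pi_j[g_j]+\Phi(2|\mathrm{err}_j|).\label{eq:plan}
\end{gather}
\end{lemma}

The last lemma takes the place of optimism.

\begin{lemma}[Gaussian domination]\label{lem:dom}
For all $k$ and $1\le j<J$,
\[
\EE_k\,\Phi(2|\mathrm{err}_{j+1}|)\le\EE_k\,\Phi(52g_j)+1/K .
\]
\end{lemma}

\subsection{Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm}]
For $j\in[J]$, define the finite nonnegative numbers
\[
X_j=p_j\sum_k\EE_k\,\pi_j^k[g_j^k],\qquad
Y_j=p_j\sum_k\EE_k\,\Phi(2|\mathrm{err}_j^k|),\qquad
D_j=p_j\sum_k\EE_k\,\Delta(\pi_j^k).
\]

\textbf{Regret decomposition.} An agent that follows $\pi$ earns at least $\pi[r]$ in expectation. A surveyor episode therefore costs at most $\rho_k$. By Lemma~\ref{lem:stop}(c), an episode of level $j$ costs at most $2\Delta(\pi_j^k)+p_0\rho_k$. The events $\cE_k^c$ contribute at most $HK\cdot3HK^2\delta\le1$ in total. Each level has two agents, so
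\begin{equation}\label{eq:dec}
\EE[\Regret(K)]\le1+2\mathcal R_0+4\sum_jD_j .
\end{equation}

\textbf{Bounding the estimation errors.} Since $e_{0,h}=0$, \eqref{eq:err} and Lemma~\ref{lem:probe} give $\Phi(2|\mathrm{err}_1|)\le12H\tau\le1$ on $\cE_k$. As $p_1\le1/K$, we get $Y_1\le1$. Lemma~\ref{lem:dom}, inequality \eqref{eq:plan} and $p_{j+1}=2p_j$ give
\[
Y_{j+1}\le\tfrac23(\beta X_j+Y_j)+p_{j+1}.
\]
Summing over $j$ and rearranging yields $\sum_jY_j\le6+2\beta\sum_jX_j$. By \eqref{eq:plan} again, $D_j\le2(\beta X_j+Y_j)$. Hence
\begin{equation}\label{eq:D}
\sum_jD_j\le12+6\beta\sum_jX_j .
\end{equation}

\textbf{Bounding the perturbations.} Lemmas~\ref{lem:multi}, \ref{lem:pot} and \ref{lem:stop}(c) give $X_j\le G\sqrt{24\gamma H^3p_j(K+\mathcal R_0)}$. Since $\sum_{j\ge1}\sqrt{p_j}\le3$,
\begin{equation}\label{eq:X}
\sum_jX_j=O\big(G\sqrt{\gamma H^3K}+G^2\gamma H^3+\mathcal R_0\big).
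\end{equation}

\textbf{Combining the terms.} We have $G^2\gamma H^3\le Rn_0$. By \eqref{eq:dec}--\eqref{eq:X} and Lemma~\ref{lem:sv}, the expected regret is $O(G\sqrt{\gamma H^3K}+Rn_0)$. Finally, $\gamma=O(d\iota)$ and $Rn_0=16C^4HG^2\gamma R^5L^2=O(d^{23}H^{11}\iota^{23})$.
\end{proof}

\section{Proof of Supporting Lemmas in Appendix~\ref{app:main}}

\subsection{Proof of Lemma~\ref{lem:stop}}

(a) By backward induction, continuing at step $h$ is worth at most $H-h+1+x$, which is the payoff for stopping. The optimal value is therefore nondecreasing in each $q_h$ and in $x$. The functions $q_h^k$ decrease in $k$, and $q\equiv0$ gives $V^*$.

(b) Let $P$ be the stopping probability from $(h,s)$ of a policy that is optimal for $x=0$. Then $W_h(s)\ge RP$ and $V_h^*(s)\ge\bar V_h(s)-HP$.

(c) Since $\pi_0[r]\le V_1^*\le\bar V_1$, we have $W_1\le\bar V_1+\rho_k$. Thus
\[
R\Stop(\pi)=V_1^{\pi,R}-V_1^{\pi,0}\le\rho_k+\Delta(\pi).
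\]
The first claim follows from $V_1^*-\pi[r]\le\Delta(\pi)+H\Stop(\pi)$ and $H/R=p_0\le1$.

For the second claim, run $\pi$ with $x=0$. Let $Z$ be the payoff collected so far plus the optimal value to go. We observe $Z$ after each stopping coin and action, and again after each transition. It is a supermartingale in $[0,H]$, so $H-Z$ is a nonnegative submartingale. At each observation, the conditional mean of $(H-Z)^2$ therefore grows by at least the conditional variance of $Z$. Summing gives $\pi[\VV\bar V]\le H^2$.

The same supermartingale for $x=R$ shows that $\EE^\pi[\one\{\text{no stop up to }h\}W_{h+1}(s_{h+1})]\le W_1$. Since $W\le2R$,
\[
\tfrac{H^2}{R^2}\pi[\PP W^2]\le2H^2p_0W_1\le2H^2p_0(H+\rho_k)\le2H^2(1+p_0\rho_k).
\]
Adding $\pi[1]\le H$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:multi}}

It suffices to show that $1\le\max_n|\ip{y}{\zeta^n}|\le G$ for all unit vectors $y$. By Gaussian concentration, all $\|\zeta^n\|\le G$ except with probability $Ne^{-(G-\sqrt d)^2/2}\le\delta/2$. This gives the upper bound.

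Take a $(1/G)$-net of the sphere with at most $(3G)^d$ points. A standard normal variable exceeds $2$ in absolute value with probability more than $1/25$. Except with probability $(3G)^de^{-N/25}\le\delta/2$, every net point $y'$ thus has an index $n$ with $|\ip{y'}{\zeta^n}|\ge2$. If $\|y-y'\|\le1/G$, then $|\ip{y}{\zeta^n}|\ge1$ for that index. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

Let $\varepsilon=\sqrt\lambda/(20KL)$. Moving $c$ and every vector by at most $\eta$ changes a function in $\mathcal V$ by at most $9R\eta/\tau$ in supremum norm. It changes a function in $\mathcal F$ by at most $36R^2\eta/\tau$. These functions have $O(NMd)$ real parameters. Hence $\mathcal F$ has an $\varepsilon$-net of log-cardinality $O(Cd^3\iota(\iota+\log C)^2)$.

Take also an $\varepsilon$-net of the ball $\|y\|\le\lambda^{-1/2}$, and the scales $b=2^m\varepsilon\le4\sqrt K/\lambda$ for integers $m\ge0$. Put $\ell=L/9$. For large $C$, the number of choices of a dataset, a step, net points $f,y$ and a scale $b$ is at most $\delta e^\ell$.

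Fix one such choice. Whether a transition is stored, and its weight, are decided before $s_i'$ is drawn. Therefore
\[
T_i=\omega_i\ip{y}{\phi_i}\big(f(s_i')-\PP_hf(z_i)\big)\,\one\{2\|f\|_\infty\omega_i|\ip{y}{\phi_i}|\le b\}
\]
are martingale differences bounded by $b$. Write
\[
S=\sum_i\omega_i^2\ip{y}{\phi_i}^2\,\VV_hf(z_i),\qquad B=\|f\|_\infty\max_i\omega_i|\ip{y}{\phi_i}| .
\]
By Lemma~\ref{aux:exp}(a) and a union bound, with probability at least $1-\delta$ we have $\sum_iT_i\le S/b+b\ell$ for all choices and at all times.

Since $\|f\|_\infty\le4R^2\le\lambda^{-1/2}$, the number $b^*=\max\{2B,\sqrt{S/\ell},\varepsilon\}$ is at most $2\sqrt K/\lambda$. So some scale lies in $[b^*,2b^*]$. At that scale all indicators equal one, and
\[
\ip{y}{\nu(\cD_h,f)}\le3\sqrt{S\ell}+4\ell B+2\ell\varepsilon\le\sqrt{LS}+LB+L\varepsilon .
\]
Replacing arbitrary $f,y$ by their nearest net points changes each of $\ip{y}{\nu}$, $\sqrt S$ and $B$ by at most $4K\varepsilon/\sqrt\lambda$. Hence $\ip{y}{\nu}\le\sqrt{LS}+LB+1$ for all $f\in\mathcal F$ and $\|y\|\le\lambda^{-1/2}$.

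Now take the supremum over $\|y\|_\Lambda=1$. Such $y$ satisfy $\|y\|\le\lambda^{-1/2}$, $\sum_i\omega_i\ip{y}{\phi_i}^2\le1$ and $|\ip{y}{\phi_i}|\le\|\phi_i\|_{\Lambda^{-1}}$, which gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:sw}}

Condition on the set of surveyor episodes, the surveyor's whole history and all refreshes. These use no data of the levels, so the remaining activations stay independent. Assume that the refreshes up to episode $k$ satisfy Lemma~\ref{lem:multi}.

A transition is stored by a level only if $q_h(s)<1$, that is, only if some earlier refresh had $\max_ag_h^\pr(s,a)<\tau$. Since $\Lambda_h^\pr$ increases, the vectors $\psi_i=(\Lambda_h^{\pr,k})^{-1/2}\phi_i$ have norm at most $\tau$.

Fix a unit vector $y$. Let $T_i=\omega_i\ip{y}{\psi_i}^2\le\tau^2$ for the transitions stored at step $h$ by level $j$ before episode $k$. Let $T^\sct$ and $T^\wk$ be the sums over the scout's and the worker's transitions. The two agents are equally likely and act alike, so the choice between them can be made by a fair coin after the trajectory. Lemma~\ref{aux:exp}(b) with $t=1/(2\tau^2)$ gives, with probability at least $1-e^{-L}$,
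\[
T^\sct-T^\wk\le\tfrac14(T^\sct+T^\wk)+2\tau^2L,\qquad\text{hence}\qquad T^\sct-2T^\wk\le\tfrac12 .
\]
The last left-hand side is a quadratic form in $y$ of norm at most $K$. Take a union bound over a $1/(4K)$-net of the sphere, noting that $(12K)^de^{-L}\le\delta$. The form is then at most $1$ on the whole sphere. This is equivalent to $\Lambda_{j,h}^\sct\preceq2\Lambda_{j,h}^\wk$. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}

The bound on known pairs was shown in the preceding proof. It also holds with any $\Lambda_h(\cD)$ in place of $\Lambda_h^\pr$, and it holds for all stored transitions other than probes.

\textbf{Counting probes.} A probe requires $q_h(s)>0$, so its pair has $g_h^\pr>\tau/2$ for the latest refresh. The determinant has at most doubled since that refresh, so $\Lambda_h^\pr$ is at most twice the matrix used there. Thus $\|\phi\|_{(\Lambda_h^\pr)^{-1}}^2\ge\tau^2/(8G^2)$. The probe increases $\log\det\Lambda_h^\pr$ by at least $\log(1+\tau^4/(8G^2))\ge\tau^4/(16G^2)$. The count follows from \eqref{eq:det}.

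\textbf{Error decomposition.} On $\cE_k$, every value function output by \textsc{Plan} lies in $\mathcal V$. Indeed, $\|\widehat w_h\|\le3KR/\lambda$, and the scaled perturbation vectors have norm at most $3R/\lambda$. The function $\bar V_h$ lies in $\mathcal V$ by Definition~\ref{def:lin}.

Consider a regression on $\cD_h^\pr\cup\cD_h$ with targets $f(s_i')$ or $r_i+f(s_i')$, where $f\in\mathcal F$. Let $\Lambda=\Lambda_h(\cD)$, and let $w$ be $w_h[f]$ or $\theta_h+w_h[f]$ accordingly. The estimate $\widehat w$ satisfies
\begin{equation}\label{eq:split}
\Lambda(\widehat w-w)=\nu(\cD_h,f)+\chi,\qquad \chi=\nu(\cD_h^\pr,f)-\lambda w,\qquad \|\chi\|_{\Lambda^{-1}}\le2+2L\tau\|f\|_\infty .
\end{equation}
The last bound uses $\sqrt\lambda\|w\|\le1$ and Lemma~\ref{lem:conc}. Each probe has $\omega_i=\tau^2$, and $\omega_i\|\phi_i\|_{\Lambda^{-1}}\le\tau$ because $\Lambda\succeq\tau^2\phi_i\phi_i^\top$.

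\textbf{Accuracy of the weights.} Take $\cD=\emptyset$ in \eqref{eq:split}. On known pairs the prediction error is at most $2\tau+2\|f\|_\infty/(CR)^2$. This is at most $1/(CR)$ if $\|f\|_\infty\le2R$, and at most $1/C$ if $\|f\|_\infty\le4R^2$. By backward induction, $\widehat V$ and $\widehat W$ are within $H/(CR)\le1/2$ of $\bar V$ and $W$ at all states.

Let $\widetilde v\ge1$ be $\widehat v$ with $\PP$ in place of $\widehat\PP$. On known pairs, $|\widehat v-\widetilde v|\le7/C\le1/10$. Apply $(a+b)^2\le2a^2+2b^2$ inside the variances and second moments. This gives $\widetilde v\le2v$ and $v\le2\widetilde v$, and so $\widehat v/v\in[1/3,3]$. The same steps apply to $\widehat v^\sv$. \qed

\subsection{Proof of Lemma~\ref{lem:pot}}

The active agent is drawn independently of $\cE_k$ and of all plans. The left-hand side is thus $\EE\sum_i\|\phi_i\|_{\Lambda_i^{-1}}$. Here $i$ runs over the agent's stored non-probe transitions from episodes where $\cE_k$ holds, and $\Lambda_i$ is its matrix for that step and episode.

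For these transitions, $\omega_i\|\phi_i\|_{\Lambda_i^{-1}}^2\le1$. This quantity is therefore at most $2\log(1+\omega_i\|\phi_i\|_{\Lambda_i^{-1}}^2)$, which is twice the resulting increase of $\log\det$. By \eqref{eq:det}, $\sum_i\omega_i\|\phi_i\|_{\Lambda_i^{-1}}^2\le2H\gamma$. By Lemma~\ref{lem:probe}, $\EE\sum_i1/\omega_i\le3p\sum_k\EE_k\,\pi^k[u^k]$. The Cauchy--Schwarz inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sv}}

Work on $\cE_k$, and let $Q,V$ be the surveyor's functions. We show by backward induction that $0\le V_h-W_h\le(H-h+1)/H$.

Assume this for $h+1$. By Lemma~\ref{lem:stop}(a), $0\le V_{h+1}\le W_{h+1}^{k'}+1$ for all $k'\le k$. By Lemma~\ref{lem:probe}, every transition in $\cD_h^\sv$ then has $\omega_i\VV_hV_{h+1}(z_i)\le6$. Now \eqref{eq:split} and Lemma~\ref{lem:conc} give
\[
\|\widehat w_h-w\|_{\Lambda_h^\sv}\le\sqrt{6L}+6LR\tau+3\le3\sqrt L .
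\]
By Lemma~\ref{lem:multi},
\begin{equation}\label{eq:svopt}
0\le Q_h-r_h-\PP_hV_{h+1}\le6\sqrt L\,G\,\|\phi\|_{(\Lambda_h^\sv)^{-1}} .
\end{equation}
On known pairs the right-hand side is at most $6G/(CR)\le1/H$. So clipping is inactive at known states, and the induction step follows.

Unrolling \eqref{eq:svopt} along $\pi_0$ and using $V_1^{\pi_0,R}\le\pi_0[r]+2R\Stop(\pi_0)$ gives
\[
\rho_k\le6\sqrt L\,G\,\pi_0\big[\|\phi\|_{(\Lambda^\sv)^{-1}}\big]+2R\Stop(\pi_0).
\]
Unrolling from $(h,s)$ gives $W_h(s)\le V_h^{\pi_0,R}(s)+1\le H+1+RP_h(s)$, where $P_h(s)$ is the stopping probability of $\pi_0$ from $(h,s)$. Hence $W_h^2\le8H^2+2R^2P_h$, and
\[
\pi_0[v^\sv]\le9H^3+2HR^2\Stop(\pi_0).
\]
Every stop of the surveyor is a probe, so $p_0\sum_k\EE_k\Stop(\pi_0^k)\le n_0$. Lemma~\ref{lem:pot} now yields
\[
\mathcal R_0\le6\sqrt L\,G\sqrt{6H\gamma\,(9H^3p_0K+2HR^2n_0)}+2Rn_0 .
\]
The claim follows from $LHp_0=1$ and $H^2LG^2\gamma\le n_0$. \qed

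\subsection{Proof of Lemma~\ref{lem:err}}

Work on $\cE_k$. For $k'\le k$, Lemma~\ref{lem:stop}(a,b) gives $0\le\bar V^{k'}-\bar V^k\le(H/R)W^{k'}$. Hence $\VV_h\bar V_{h+1}^k\le2v_h^{k'}$, and the first claim follows from Lemma~\ref{lem:probe}.

\textbf{Proof of \eqref{eq:err}.} Let $Q,V$ be the functions of level $j$. Write $\cD_h=\cD_{j-1,h}^\wk$ and $\Lambda=\Lambda_{j-1,h}^\wk$. We prove \eqref{eq:err} by backward induction, together with
\begin{equation}\label{eq:close}
\|V_h-\bar V_h\|_\infty\le(H-h+1)/(H\sqrt L).
\end{equation}
Assume \eqref{eq:close} for $h+1$. By \eqref{eq:split},
\[
\mathrm{err}_{j,h}=\ip{\phi}{e_{j-1,h}}+\big\langle\phi,\Lambda^{-1}\big(\nu(\cD_h,V_{h+1}-\bar V_{h+1})+\chi\big)\big\rangle .
\]
Since $\|V_{h+1}\|_\infty\le2H$, we have $\|\chi\|_{\Lambda^{-1}}\le3$. Since $\|V_{h+1}-\bar V_{h+1}\|_\infty\le1/\sqrt L$, Lemma~\ref{lem:conc} gives $\|\nu(\cD_h,V_{h+1}-\bar V_{h+1})\|_{\Lambda^{-1}}\le3$. This proves \eqref{eq:err}.

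Lemma~\ref{lem:conc} also gives the crude bound $\|e_{j-1,h}\|_\Lambda\le\sqrt{6L}+LH\tau+1\le3\sqrt L$. On known pairs, therefore,
\[
|\mathrm{err}_{j,h}|+\beta g_{j,h}\le(3\sqrt L+6+\beta G)\tau\le4\sqrt L\,\tau\le1/(H\sqrt L).
\]
So clipping is inactive at known states, and \eqref{eq:close} holds for $h$.

\textbf{Proof of \eqref{eq:plan}.} As clipping is inactive, $\pi_j$ is an exactly optimal policy of the stopped MDP with prize $0$ and rewards $r+\mathrm{err}_j+\beta g_j$. For every $\pi$,
\[
\pi[\mathrm{err}_j+\beta g_j]-\Delta(\pi)\le\pi_j[\mathrm{err}_j+\beta g_j]-\Delta(\pi_j).
\]
By the definition of $\Phi$, every policy $\pi'$ satisfies $\pi'[|\mathrm{err}_j|]\le\frac12\Phi(2|\mathrm{err}_j|)+\frac12\Delta(\pi')$. Using this for both $\pi$ and $\pi_j$ gives
\[
\tfrac12\Delta(\pi_j)+\beta\pi[g_j]-\tfrac32\Delta(\pi)\le\beta\pi_j[g_j]+\Phi(2|\mathrm{err}_j|).
\]
Since $\beta=156$, the supremum over $\pi$ of $\beta\pi[g_j]-\frac32\Delta(\pi)$ is $\frac32\Phi(104g_j)\ge3\Phi(52g_j)$. \qed

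\subsection{Proof of Lemma~\ref{lem:dom}}

Fix $k$ and $j$, and omit the index $j$ from $e$, $\Lambda^\sct$ and $\Lambda^\wk$. For $x_1,\dots,x_H\in\RR^d$, let
\[
F(x_1,\dots,x_H)=\Phi\big((4|\ip{\phi}{x_h}|)_{h\le H}\big).
\]
This function is nonnegative, convex, $4$-Lipschitz in each argument, and zero at the origin. On $\cE_k$ we have $6\|\phi\|_{(\Lambda_h^\wk)^{-1}}\le6\sqrt2\|\phi\|_{(\Lambda_h^\sct)^{-1}}\le9g_{j,h}$ at all pairs. So \eqref{eq:err} and convexity give
\begin{equation}\label{eq:half}
\Phi(2|\mathrm{err}_{j+1}|)\le\tfrac12F(e_1,\dots,e_H)+\tfrac12\Phi(36g_j).
\end{equation}
Let $\xi_h$ be the first of the $N$ vectors that define $g_{j,h}^k$. We will replace each $e_h$ by $13\xi_h$.

\textbf{Step 1: independence.} Give each episode an independent seed for its transitions and stopping coins. Let $\mathcal G$ be generated by:
\begin{itemize}
\item the activations before episode $k$;
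\item the seeds of the episodes before $k$ played by the surveyor, by levels below $j$, or by the scout of level $j$;
\item all standard Gaussian vectors $\zeta$, except those of level $j$ in episode $k$.
\end{itemize}
The data of worker $j$ are read only by level $j+1$, and the initial states are oblivious. By induction over episodes, $\mathcal G$ therefore determines $F$, $\bar V^k$, $\Lambda_h^\pr$ and $\Lambda_h^\sct$. It also determines the policy, stopping probabilities and weight function in every earlier episode of worker $j$.

Given $\mathcal G$, the trajectories of this worker are thus independent of one another. The vectors $\xi_h\sim\mathcal N(0,(\Lambda_h^\sct)^{-1})$ are independent of these trajectories and of one another.

Let $\mathcal H_h$ be generated by $\mathcal G$ and these trajectories up to the stopping coin and action of step $h$. Let $\mathcal C_h\in\mathcal H_h$ be the event that $\Lambda_h^\sct\preceq2\Lambda_h^\wk$ and that all transitions in $\cD_{j,h}^\wk$ satisfy
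\[
\|\phi_i\|_{(\Lambda_h^\wk)^{-1}}\le\tau,\qquad \omega_i\VV_h\bar V_{h+1}(z_i)\le6 .
\]
By Lemmas~\ref{lem:probe} and~\ref{lem:err}, $\cE_k\subseteq\mathcal C_h$. Put $\widetilde e_h=\one_{\mathcal C_h}e_h$. The vectors $\widetilde e_1,\dots,\widetilde e_{h-1}$ are $\mathcal H_h$-measurable.

\textbf{Step 2: one replacement.} Condition on $\mathcal H_h$. We claim that every convex $4$-Lipschitz function $f$ on $\RR^d$ satisfies
\begin{equation}\label{eq:one}
\EE f(\widetilde e_h)\le\EE f(13\xi_h)+4\delta\sqrt{K/\lambda}.
\end{equation}
Outside $\mathcal C_h$, this is Jensen's inequality. On $\mathcal C_h$, write $\Lambda=\Lambda_h^\wk$ and
\[
e_h=\Lambda^{-1/2}\sum_i\epsilon_iy_i,\qquad y_i=\omega_i\Lambda^{-1/2}\phi_i,\qquad \epsilon_i=\bar V_{h+1}(s_i')-\PP_h\bar V_{h+1}(z_i).
\]
The $y_i$ are fixed, with $\|y_i\|\le\tau$. The $\epsilon_i$ are independent and centered, and each lies in an interval of length $H$. Moreover $\sum_i\EE[\epsilon_i^2]\,y_iy_i^\top\preceq6I$.

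Let $(\epsilon_i')$ be an independent copy of $(\epsilon_i)$, and let $\Sigma=\sum_i(\epsilon_i-\epsilon_i')^2y_iy_i^\top$. By Lemma~\ref{aux:cx}(b), $\EE f(e_h)\le\EE f(Z)$, where $Z$ given $\Sigma$ is a centered Gaussian vector with covariance $\frac\pi2\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$.

For a unit vector $u$, $u^\top\Sigma u$ is a sum of independent variables in $[0,H^2\tau^2]$ and has mean at most $12$. By Lemma~\ref{aux:exp}(c) and $H^2\tau^2L\le1$, it exceeds $25$ with probability at most $e^{-L}$. The norm of $\Sigma$ is at most twice the maximum of $u^\top\Sigma u$ over a $1/4$-net of the sphere. Hence $\|\Sigma\|\le50$ except with probability $9^de^{-L}\le\delta$.

If $\|\Sigma\|\le50$, the covariance of $Z$ is at most $25\pi\Lambda^{-1}\preceq13^2(\Lambda_h^\sct)^{-1}$. Then $\EE[f(Z)|\Sigma]\le\EE f(13\xi_h)$ by Lemma~\ref{aux:cx}(a). For any $\Sigma$, the covariance has trace at most $K/\lambda$, so
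\[
\EE[f(Z)|\Sigma]\le f(0)+4\sqrt{K/\lambda}\le\EE f(13\xi_h)+4\sqrt{K/\lambda}.
\]
Combining the two cases proves \eqref{eq:one}.

\textbf{Step 3: all replacements.} For $h=H,\dots,1$ in turn, condition on $\mathcal H_h$ and on $\xi_{h+1},\dots,\xi_H$. The latter vectors do not affect the conditional laws in Step 2. Apply \eqref{eq:one} to $f=F(\widetilde e_1,\dots,\widetilde e_{h-1},\,\cdot\,,13\xi_{h+1},\dots,13\xi_H)$. Since $F\ge0$, we obtain
\[
\EE_kF(e_1,\dots,e_H)\le\EE F(\widetilde e_1,\dots,\widetilde e_H)\le\EE F(13\xi_1,\dots,13\xi_H)+4H\delta\sqrt{K/\lambda}.
\]
On $\cE_k$ we use $F(13\xi_1,\dots,13\xi_H)\le\Phi(52g_j)$. On $\cE_k^c$ we use the bound $52\sum_h\|\xi_h\|$, together with $\EE\|\xi_h\|^2\le d/\lambda$ and the Cauchy--Schwarz inequality. This gives
\[
\EE_kF(e_1,\dots,e_H)\le\EE_k\Phi(52g_j)+52H\sqrt{3HK^2\delta d/\lambda}+4H\delta\sqrt{K/\lambda}\le\EE_k\Phi(52g_j)+1/K .
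\]
Together with \eqref{eq:half}, this proves the lemma. \qed

\section{Auxiliary Lemmas}

Both lemmas are standard, and we include their short proofs.

\begin{lemma}\label{aux:exp}
Let $\ell,b,t>0$. Each of the following holds with probability at least $1-e^{-\ell}$.

\emph{(a)} If $T_i$ are martingale differences with $|T_i|\le b$, then for all $n$, $\sum_{i\le n}T_i\le b^{-1}\sum_{i\le n}\EE[T_i^2\mid\text{past}]+b\ell$.

\emph{(b)} If each $\sigma_i$ is a fair sign given $T_i$ and the past, then $\sum_i\sigma_iT_i\le\frac t2\sum_iT_i^2+\ell/t$.

\emph{(c)} If $T_i\in[0,b]$ are independent, then $\sum_iT_i\le2\sum_i\EE T_i+b\ell$.
\end{lemma}

\begin{proof}
Use, respectively, $e^u\le1+u+u^2$ for $|u|\le1$, $\cosh u\le e^{u^2/2}$, and $e^u\le1+2u$ for $u\in[0,1]$. Each gives an exponential supermartingale, to which Ville's inequality applies.
\end{proof}

\begin{lemma}\label{aux:cx}
Let $f$ be convex and Lipschitz on $\RR^d$.

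\emph{(a)} If $Z$ and $Z'$ are centered Gaussian vectors with $\mathrm{Cov}(Z)\preceq\mathrm{Cov}(Z')$, then $\EE f(Z)\le\EE f(Z')$.

\emph{(b)} Let $x_i$ be fixed vectors and let $\epsilon_i$ be independent, bounded and centered. Let $(\epsilon_i')$ be an independent copy, and let $\eta_i$ be independent standard normal variables. Then
\[
\EE f\Big(\sum_i\epsilon_ix_i\Big)\le\EE f\Big(\sqrt{\pi/2}\sum_i\eta_i(\epsilon_i-\epsilon_i')x_i\Big).
\]
\end{lemma}

\begin{proof}
(a) In law, $Z'$ is $Z$ plus an independent centered vector, so Jensen's inequality applies.

(b) By Jensen's inequality, the left-hand side is at most $\EE f(\sum_i(\epsilon_i-\epsilon_i')x_i)$. By symmetry, multiplying each term by $\mathrm{sign}(\eta_i)$ leaves this unchanged. Since $\EE[\sqrt{\pi/2}\,\eta_i\mid\mathrm{sign}(\eta_i)]=\mathrm{sign}(\eta_i)$, a second use of Jensen's inequality gives the claim.
\end{proof}

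\end{document}
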